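# Stability & Convergence of Random Reshuffling without Convex Components

Claude

*Autonomous unpublished manuscript*

## Abstract

We study projected Random Reshuffling (RR) on $n$ smooth functions on $\mathbb R^d$ whose average is convex, although the functions themselves need not be. The usual guarantees here require a step size of order $1/n$, and Kim, Cha and Yun (2025) conjectured that RR remains well behaved when there are too few epochs for such a step size to be useful. We show that for components with $\alpha$-Hölder Hessians, RR is algorithmically stable up to step size $n^{-1/(1+\alpha)}$, ignoring logarithms of $n$ and $d$, and that this threshold is sharp.

For Lipschitz Hessians this confirms the conjecture. Up to logarithms, RR attains the convex and strongly convex rates of with-replacement SGD, and plain online gradient descent has regret $\sqrt n$ in the random-order model. For convex averages and $K\le n$ epochs we determine the worst-case rate in high dimension, $\tilde\Theta\big((nK)^{-1/2}+n^{-\alpha/(1+\alpha)}/K\big)$. We also show that the logarithmic dependence on $d$ cannot be removed.

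## 1 Introduction

In finite-sum optimisation the learner holds *components* $f_1,\dots,f_n$ and seeks a minimiser $w^\star$ of
$$F(w)=\frac1n\sum_{i=1}^n f_i(w)$$
over a compact convex set $\mathcal W\subset\mathbb R^d$. We focus on *Random Reshuffling* (RR), which runs for $K$ *epochs*. Each epoch draws a fresh uniform permutation $\pi$ of $[n]$, starts where the previous epoch ended, and computes
$$w_t=\Pi\big(w_{t-1}-\eta\nabla f_{\pi(t)}(w_{t-1})\big),\qquad t=1,\dots,n. \tag{1}$$
Here $\Pi$ is the projection onto $\mathcal W$ and $\eta>0$ is a step size. Numbering the iterates consecutively and writing $T=nK$, we measure performance by
$$\mathrm{Err}=\frac1T\sum_{t=0}^{T-1}\mathbf E\big[F(w_t)-F(w^\star)\big].$$

The benchmark is Stochastic Gradient Descent (SGD), which samples with replacement. If gradients are bounded by $G$ and $\mathcal W$ has diameter $D$, then SGD satisfies
$$\mathrm{Err}\le \frac{D^2}{2\eta T}+\frac{\eta G^2}{2}. \tag{2}$$
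This needs only $F$ to be convex.

For RR the gradient is biased, because the iterate depends on which components have been used. Nagaraj et al. (2019) controlled the bias through *algorithmic stability*. If every $f_i$ is convex and smooth, every step is non-expansive, so swapping two entries of $\pi$ moves the iterate by $O(\eta G)$. This recovers (2) up to a constant, and Liu (2026) refined the argument to show that RR dominates SGD for convex components.

When the components are $\beta$-smooth but non-convex, a step can expand distances by $1+\eta\beta$. The same argument then gives only
$$\|w_t-w_t^{\mathrm{swapped}}\|\lesssim \eta G\,e^{\eta\beta n}.$$
Accordingly, analyses that allow non-convex components take $\eta\lesssim1/(\beta n)$ (Ahn et al., 2020; Mishchenko et al., 2020; Li, 2026). An epoch then makes no more progress than one full gradient step. If $F$ is $\mu$-strongly convex with $\kappa=\beta/\mu$, these results need $K\gtrsim\kappa$.

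For $K\lesssim\kappa$, Kim et al. (2025) proved that a *fixed* order can have error exponentially large in $\kappa/K$. They knew of no upper bound for RR in that regime, and conjectured from experiments that RR converges robustly there.

The same obstacle arises in *random-order online learning*, which is the case $K=1$. Assuming Lipschitz Hessians, Garber et al. (2020) bounded the regret of online gradient descent by $O(dG^2\mu^{-3}\log n)$. For convex $F$, regularisation turns this into $\tilde O(dn^{3/4})$. Sherman et al. (2021) obtained $\tilde O(\sqrt n)$ by storing past losses to simulate independent samples, and $\tilde O(n^{2/3})$ with memory $O(d)$. This leaves a basic question: when does RR itself match SGD if only the average is convex?

## 2 Our Contributions

We show that the answer is governed by the **continuity of the component Hessians**. Suppose they are $\alpha$-Hölder with constant $\rho$. In this overview $G,\beta,\rho,D$ are treated as constants unless displayed.

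### 2.1 Stability of an Epoch

Theorem 1 shows that, with high probability, the discrepancy caused by exchanging a used component for an unused one grows by a factor of at most $4$. Up to logarithms, it suffices that
$$\eta\lesssim n^{-1/(1+\alpha)}.$$
For Lipschitz Hessians this allows steps about $\sqrt n$ times larger than $1/n$.

### 2.2 Convex Averages

In this range RR obeys a bound of the form (2) (Theorem 2). Slightly above it, RR can be driven away from the minimiser in every epoch (Theorem 4). For $K\le n$ and the best constant step size, the worst-case error is as follows (Corollary 1).

| Component Hessians | Worst-case $\mathrm{Err}$ | Epochs needed to match SGD | Tight up to |
|---|---|---|---|
| Lipschitz, $\mathrm{poly}(n)\le d\le e^n$ | $\frac1{\sqrt{nK}}+\frac1K\sqrt{\frac{\log d}{n}}$ | $\log d$ | $\mathrm{polylog}(n)$ |
| $\alpha$-Hölder, $\alpha<1$, $d\ge13n$ | $\frac1{\sqrt{nK}}+\frac1K n^{-\frac{\alpha}{1+\alpha}}$ | $n^{\frac{1-\alpha}{1+\alpha}}$ | $\mathrm{polylog}(nd)$ |

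The upper bounds hold in every dimension. For $K=1$ and $\alpha=1$, unmodified online gradient descent has regret $\tilde O(\sqrt n)$ and uses memory $O(d)$. Under the Hessian assumption of Garber et al. (2020), this improves both $\tilde O(dn^{3/4})$ and $\tilde O(n^{2/3})$.

### 2.3 Strongly Convex Averages and Few Epochs

For Lipschitz Hessians, Theorem 3 with $\eta=2\log T/(\mu T)$ and $\delta=(nT)^{-2}$ gives the last-iterate bound
$$\mathbf E\|w_T-w^\star\|^2\le\frac{D^2}{T^2}+\frac{180(\sigma_\star+G/T)^2\log T}{\mu^2nK},\qquad \sigma_\star^2=\frac1n\sum_i\|\nabla f_i(w^\star)\|^2.$$
This is the rate of SGD. Up to logarithms, it holds once
$$K\gtrsim\frac{\kappa^2}{n}+\frac{\beta+\sqrt{\rho G}}{\mu\sqrt n}.$$
This threshold decreases with $n$, and for large $n$ a single epoch suffices. It confirms the conjecture of Kim et al. (2025) for projected RR with Lipschitz Hessians.

### 2.4 Future Directions and Limitations

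Our proofs use a bounded domain and projections, whereas Kim et al. (2025) work on $\mathbb R^d$. Our lower bounds concern convex averages, constant step sizes and the criterion $\mathrm{Err}$, and the hard instance may depend on $\eta$. We do not prove that the epoch threshold in Section 2.3 is sharp. We have not optimised constants or logarithms.

## Notation

For vectors $\|\cdot\|$ is the Euclidean norm, and for matrices it is the operator norm. The symbol $\lesssim$ hides constants, and $\tilde O,\tilde\Theta$ also hide powers of $\log(nKd)$. We assume $n\ge2$ and set
$$\ell=\lceil\log_2n\rceil+1,\qquad N_t=n-t+1,$$
so that $\sum_{t\le n}1/N_t\le\ell$. For $a<b$, the permutation $\pi^{ab}$ is $\pi$ with positions $a$ and $b$ exchanged. We write $w_t^{ab}$ for the iterates (1) under $\pi^{ab}$ from the same starting point.

## 3 Main Results and Proof Sketch

### 3.1 Main Results

**Assumption 1 (Components).** The set $\mathcal W$ has diameter at most $D$. Each $f_i$ is twice continuously differentiable near $\mathcal W$. For some $\alpha\in(0,1]$ and all $w,w'\in\mathcal W$,
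$$\|\nabla f_i(w)\|\le G,\qquad\|\nabla^2f_i(w)\|\le\beta,\qquad\|\nabla^2f_i(w)-\nabla^2f_i(w')\|\le\rho\|w-w'\|^\alpha.$$

**Assumption 2 (Average).** $F$ is $\mu$-strongly convex on $\mathcal W$, where $0\le\mu\le\beta$.

For a confidence level $\delta\in(0,1/n]$ put $p=\log(d/\delta)+9\ell^2$. Our condition on the step size is
$$\eta\beta\sqrt{np}+\eta n\rho\,p\ell\,(\eta G\ell)^\alpha\le\frac1{5000}. \tag{3}$$

**Theorem 1 (Stability).** *Suppose Assumptions 1 and 2 and condition (3) hold. Run one epoch from any fixed $w_0\in\mathcal W$. With probability at least $1-\delta$, for all $1\le a\le t<b\le n$,*
$$\|w_t-w_t^{ab}\|\le4\eta\,e^{-\eta\mu(t-a)}\,\big\|\nabla f_{\pi(a)}(w_{a-1})-\nabla f_{\pi(b)}(w_{a-1})\big\|.$$

The proof is in Appendices A and B. The next two results follow from it and are proved in Appendix C.

**Theorem 2 (Convex average).** *Under the conditions of Theorem 1, for every $K\ge1$,*
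$$\mathrm{Err}\le\frac{D^2}{2\eta T}+11\eta G(G+\beta D).$$
*For $K=1$, the regret $\mathbf E\sum_{t\le n}\big(f_{\pi(t)}(w_{t-1})-f_{\pi(t)}(w^\star)\big)$ is at most $n\,\mathrm{Err}+10\eta G^2n$.*

**Theorem 3 (Strongly convex average).** *If in addition $\mu>0$ and $\eta\le\mu/(90\beta^2)$, then*
$$\mathbf E\|w_T-w^\star\|^2\le e^{-\eta\mu T}\|w_0-w^\star\|^2+\frac{90\eta}{\mu}\big(\sigma_\star+Gn\sqrt\delta\big)^2.$$

The restriction $\eta\lesssim\mu/\beta^2$ also arises for SGD. On the components $(\mu\pm\beta)w^2/2$, an unprojected SGD step multiplies $\mathbf Ew^2$ by $(1-\eta\mu)^2+\eta^2\beta^2$.

Next we show that both terms of (3) are needed.

**Theorem 4 (Failure above the threshold).** *There are universal constants $C_0,C\ge2$ with the following property. Let $n$ be a multiple of $4$ that is large enough in terms of $\alpha$, and let $K\le n$. Suppose that one of the following holds:*

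*(a) $\alpha<1$, $\ d\ge13n$, $\ \nu=n^{-\alpha/(1+\alpha)}$, and $\ \frac{C\log n}{n\nu}\le\eta\le\frac12$;*

*(b) $\alpha=1$, $\ n^C\le d\le e^n$, $\ \nu=\sqrt{\frac{\log d}{8n}}$, and $\ \frac{C\log n}{n\nu}\le\eta\le\frac{\nu}{C\log n}$.*

*Then some instance satisfies Assumptions 1 and 2 with $\mu=0$ and $G,\beta,\rho,D\le C_0$, starts at a minimiser of $F$, and has $\mathrm{Err}\ge\nu/2304$.*

Let $\mathrm{Err}^\star$ be the infimum over $\eta>0$ of the supremum of $\mathrm{Err}$ over all instances with $\mu=0$ and $G,\beta,\rho,D\le C_0$.

**Corollary 1 (Worst-case rate).** *For $n,K,d,\alpha,\nu$ as in either case of Theorem 4, and $p=\log(dn)+9\ell^2$,*
$$\frac1{\sqrt{nK}}+\frac{\nu}{K\log n}\ \lesssim\ \mathrm{Err}^\star\ \lesssim\ \frac1{\sqrt{nK}}+\frac{\ell\,p^{1/(1+\alpha)}}{K\,n^{\alpha/(1+\alpha)}}.$$
*The upper bound holds for all $n,K,d$.*

Both results are proved in Appendix D.

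### 3.2 Proof Sketch of Theorem 1

We split each gradient into the full gradient, a noise term and a bias:
$$\nabla f_{\pi(t)}=\underbrace{\nabla F+\xi_t}_{g_t}+\zeta_t,\qquad \zeta_t=\frac1{N_t}\sum_{s\ge t}\nabla f_{\pi(s)}-\nabla F,\qquad \xi_t=\nabla f_{\pi(t)}-\frac1{N_t}\sum_{s\ge t}\nabla f_{\pi(s)}. \tag{4}$$

**Controlling expansion by curvature.** The field $\nabla F$ is monotone and $\xi_t$ has conditional mean zero. Hence steps along $g_t$ expand distances by at most a constant over a whole epoch, provided $\eta\beta\sqrt n$ is small. Any further expansion comes from $\nabla\zeta_t$, which measures how far the average of the *unused* components can be from convex.

At a fixed point, $\|\nabla\zeta_t\|$ is of order $\sqrt{\log d/N_t}$ at most. We prove that this remains true at a point that depends on $\pi$, up to an extra $\tilde O(\Delta^\alpha)$, if a swap moves that point by at most $\Delta$. With $\Delta\approx\eta$, the logarithm of the total expansion is about $\eta\sqrt{n\log d}+n\eta^{1+\alpha}$. This explains (3).

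**Breaking the circularity.** Stability needs small curvature, and small curvature needs stability. Induction over time does not close this loop, because each round multiplies the failure probability by $\mathrm{poly}(n)$.

We instead use a Picard iteration over entire trajectories, in which trajectory $j$ evaluates the bias along trajectory $j-1$. These trajectories converge geometrically, so only $O(\log n)$ rounds are needed. The term $9\ell^2$ in $p$ pays for them.

## 4 Additional Related Literature

**Sampling without replacement.** Safran and Shamir (2021) showed that RR cannot beat SGD in the worst case when $K\lesssim\kappa$, even for convex quadratics. Matching SGD is therefore the natural target. HaoChen and Sra (2019) and Li (2026) use continuity of Hessians to accelerate convergence over many epochs, whereas we use it to enlarge the step size. Chen and Zhang (2026) study large steps and the last iterate for convex components. A step size of order $n^{-1/2}$ also appears in a recent comparison of the expected matrix products of RR and SGD (arXiv:2612.12053).

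**Stability.** Analysing gradient methods through the expansiveness of their updates goes back to Hardt et al. (2016). Richards and Rabbat (2021) and Richards and Kuzborskij (2021) bound this expansiveness by the negative curvature between two coupled iterates, and we use that principle for $\zeta_t$. Their curvature bounds come from an assumption or from the width of a network, while ours has to be derived from stability itself.

Sherman et al. (2021) observed that a step which is strongly convex in expectation contracts in expectation. Our Lemma 3 is a high-probability relative of that fact, and identity (10) is theirs. Lemma 1 adapts the dyadic decomposition of Bousquet et al. (2020), which followed Feldman and Vondrák (2019), to matrices and to stability that may fail on a small set. Nguyen-Cung and Nguyen (2026) give related bounds in Hilbert space.

**Lower bounds.** Exponentially many well-separated directions, and iterates that record the sample, are established devices in stochastic convex optimisation (Feldman, 2016; Schliserman et al., 2025). Our construction uses both, subject to a Hölder constraint on the Hessians, and resets itself in every epoch.

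## A Curvature of the Unused Components

We use the matrix Azuma inequality (Tropp, 2012, Theorem 7.1). It implies that a sum of $r$ symmetric $d\times d$ martingale differences, each of norm at most $a$, has norm above $a\sqrt{8rp}$ with probability at most $2de^{-p}$.

Let $\varepsilon_j$ be independent uniform signs and let $C_j$ be predictable symmetric matrices. Applying the inequality to $\varepsilon_jC_j\mathbf 1\{\|C_j\|\le a\}$ gives
$$\mathbf P\Big(\max_{j\le r}\|C_j\|\le a\ \text{ and }\ \Big\|\sum_{j\le r}\varepsilon_jC_j\Big\|>a\sqrt{8rp}\Big)\le2de^{-p}. \tag{5}$$

**Lemma 1.** *Let $\varepsilon$ be uniform on $\{\pm1\}^m$ with $m\le n$, and let $\varepsilon^j$ be $\varepsilon$ with sign $j$ flipped. Let $A_1(\varepsilon),\dots,A_m(\varepsilon)$ be symmetric $d\times d$ matrices of norm at most $M$. For $\gamma\ge M/n^2$, let $\Omega$ be the event that $\|A_k(\varepsilon)-A_k(\varepsilon^j)\|\le\gamma$ for all $j,k$. Then*
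$$\mathbf P\Big(\Big\|\sum_k\varepsilon_kA_k\Big\|>M\sqrt{8mp}+8\gamma mp\ell\Big)\le5n^4\big(\mathbf P(\Omega^c)+de^{-p}\big).$$

*Proof.* Write $q=\mathbf P(\Omega^c)$. Halve $[m]$ recursively, as evenly as possible, down to singletons. This gives a binary tree of depth at most $\ell-1$. Let $B'$ denote the sibling of a non-root node $B$, and let $\mathbf E_B$ average over the signs in $B$. Telescoping along the path to the leaf $\{k\}$,
$$A_k=\mathbf EA_k+\sum_{B\ni k,\ B\ne[m]}(\mathbf E_B-\mathbf E_{B\cup B'})A_k+(A_k-\mathbf E_{\{k\}}A_k). \tag{6}$$

Fix $B$. For $j\in B'$ let $B(j)=B\cup\{j'\in B':j'\ge j\}$. Revealing the signs of $B'$ in increasing order,
$$(\mathbf E_B-\mathbf E_{B\cup B'})A_k=\sum_{j\in B'}\varepsilon_jC_{jk},\qquad C_{jk}=\tfrac12\mathbf E_{B(j)}\big[\varepsilon_j\big(A_k(\varepsilon)-A_k(\varepsilon^j)\big)\big].$$
The matrices $C_{jk}$ are predictable and satisfy $\|C_{jk}\|\le\gamma/2+M\,\mathbf E_{B(j)}\mathbf 1_{\Omega^c}$.

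By Markov's inequality, the last term exceeds $\gamma/2$ with probability at most $2n^2q$. There are at most $n^2$ pairs $(B,j)$. So all the $C_{jk}$ have norm at most $\gamma$, except with probability $2n^4q$.

Apply (5) to each of the at most $n^2$ pairs $(B,k)$ with $k\in B$. Outside the exceptional events,
$$\|(\mathbf E_B-\mathbf E_{B\cup B'})A_k\|\le\gamma\sqrt{8|B'|p}.$$
These matrices do not depend on the signs in $B$. A second application of (5), to each of the at most $2n$ nodes, gives
$$\Big\|\sum_{k\in B}\varepsilon_k(\mathbf E_B-\mathbf E_{B\cup B'})A_k\Big\|\le8\gamma p\sqrt{|B||B'|}\le4\gamma p\,|B\cup B'|.$$
Each level of the tree therefore contributes at most $8\gamma pm$ to $\|\sum_k\varepsilon_kA_k\|$.

The first term of (6) contributes at most $M\sqrt{8mp}$, again by (5). The last contributes at most $\gamma m/2$ on $\Omega$. The total failure probability is at most $(1+2n^4)q+2(n+1)^2de^{-p}$. ∎

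For $v,v'\in\mathcal W$ define
$$J_t(v,v')=\int_0^1\nabla\zeta_t\big(v+\tau(v'-v)\big)\,d\tau,$$
so that $\zeta_t(v')-\zeta_t(v)=J_t(v,v')(v'-v)$.

**Lemma 2.** *Let $v(\pi),v'(\pi)\in\mathcal W$. Suppose that with probability at least $1-q$, for all $a<b$, both $\|v(\pi)-v(\pi^{ab})\|$ and $\|v'(\pi)-v'(\pi^{ab})\|$ are at most $\Delta$. Then for each $t$, except with probability $5n^5(q+de^{-p})$,*
$$\|J_t(v,v')\|\le\omega_t:=22\beta\sqrt{p/N_t}+16\rho\Delta^\alpha p\ell.$$

*Proof.* Since $J_1=0$ and $\|J_t\|\le2\beta$, we may assume $t\ge2$ and $p\le n$. Put $H_i=\int_0^1\nabla^2f_i(v+\tau(v'-v))\,d\tau$. Then
$$J_t=\frac{t-1}n\Big(\frac1{N_t}\sum_{s\ge t}H_{\pi(s)}-\frac1{t-1}\sum_{s<t}H_{\pi(s)}\Big).$$

Let $m=\min\{t-1,N_t\}$. Match the smaller of the two groups of positions into the larger, using each cyclic shift of the larger group in turn. The bracket is the average, over these at most $n$ matchings $(a_k,b_k)_{k\le m}$ with $a_k<t\le b_k$, of
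$$\frac1m\sum_k\big(H_{\pi(b_k)}-H_{\pi(a_k)}\big).$$

Fix a matching. Condition on the unmatched entries of $\pi$ and on the unordered pairs $\{\pi(a_k),\pi(b_k)\}=\{i_k<i_k'\}$. The orientations of the pairs are independent uniform signs $\varepsilon_k$. The sum above equals $\sum_k\varepsilon_kA_k$, where $A_k=H_{i_k'}-H_{i_k}$.

Flipping a sign swaps two positions. On the assumed event it therefore changes each $A_k$ by at most $2\rho\Delta^\alpha$. Apply Lemma 1 with $M=2\beta$ and $\gamma=2\rho\Delta^\alpha+2\beta/n^2$. Average over the conditioning and take a union bound over matchings. With the stated probability,
$$\|J_t\|\le\frac{t-1}{n}\,2\beta\sqrt{8p/m}+16\rho\Delta^\alpha p\ell+\frac{16\beta p\ell}{n^2}.$$
To finish, use $(t-1)/(n\sqrt m)\le N_t^{-1/2}$ and $p\ell/n^2\le\ell/n\le\sqrt{p/N_t}$. ∎

## B Stability of an Epoch (Proof of Theorem 1)

By (4), the fields $\xi_t$ and $\zeta_t$ are bounded by $2G$ and are $2\beta$-Lipschitz. The field $g_t$ is bounded by $3G$ and is $3\beta$-Lipschitz.

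### B.1 The Unbiased Part is Almost Non-expansive

**Lemma 3.** *Fix $b\in[n]$ and let $\mathcal G_t$ be generated by $\pi(1),\dots,\pi(t)$ and $\pi(b)$. Let $x_t,x_t'\in\mathcal W$ be $\mathcal G_t$-measurable, with $x_0=x_0'$ and*
$$x_t=\Pi\big(x_{t-1}-\eta g_t(x_{t-1})-\eta e_t\big),\qquad x_t'=\Pi\big(x_{t-1}'-\eta g_t(x_{t-1}')-\eta e_t'\big)$$
*for some random vectors $e_t,e_t'$. Under (3), with probability at least $1-2e^{-p}$, for all $t\le n$,*
$$\|x_t-x_t'\|\le2\eta\sum_{s\le t}e^{-\eta\mu(t-s)}\|e_s-e_s'\|.$$

*Proof.* Let $v=x_{t-1}-x_{t-1}'$ and
$$Z_t=-\frac{\langle v,\xi_t(x_{t-1})-\xi_t(x_{t-1}')\rangle}{\|v\|^2},$$
with $Z_t=0$ if $v=0$. Then $|Z_t|\le2\beta$. By Assumption 2,
$$\|v-\eta(g_t(x_{t-1})-g_t(x_{t-1}'))\|^2\le(1-2\eta\mu+2\eta Z_t+9\eta^2\beta^2)\|v\|^2.$$
Since $\Pi$ is non-expansive,
$$\|x_t-x_t'\|\le e^{-\eta\mu+\eta Z_t+5\eta^2\beta^2}\|x_{t-1}-x_{t-1}'\|+\eta\|e_t-e_t'\|. \tag{7}$$

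For $t>b$ we have $\mathbf E[Z_t\mid\mathcal G_{t-1}]=0$. For $t<b$, the index $\pi(t)$ is conditionally uniform over the unused indices other than $\pi(b)$. If $\bar f$ is the average of those components, the conditional mean of the field $\xi_t$ is $(\nabla\bar f-\nabla f_{\pi(b)})/N_t$. Thus $|\mathbf E[Z_t\mid\mathcal G_{t-1}]|\le2\beta/N_t$, where $N_t\ge2$. Including $t=b$, the absolute conditional means sum to at most $2\beta\ell$.

By the maximal Azuma–Hoeffding inequality, all partial sums of $Z_t-\mathbf E[Z_t\mid\mathcal G_{t-1}]$ are at most $3\beta\sqrt{np}$ in absolute value, except with probability $2e^{-p}$. On that event, the sum of $\eta Z_t+5\eta^2\beta^2$ over any interval is at most
$$6\eta\beta\sqrt{np}+2\eta\beta\ell+5\eta^2\beta^2n\le\log2.$$
Unrolling (7) proves the claim. ∎

### B.2 Iterating over Trajectories

Set $\Delta=32\eta G\ell$ and $\lambda_t=\omega_t+2\rho\Delta^\alpha$. Condition (3) gives
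$$\eta\sum_{t\le n}\lambda_t\le44\eta\beta\sqrt{np}+576\,\eta n\rho p\ell(\eta G\ell)^\alpha\le\frac18. \tag{8}$$

Let $u_t^0=w_0$ for all $t$. For $j\ge1$, let $u_0^j=w_0$ and
$$u_t^j=\Pi\big(u_{t-1}^j-\eta g_t(u_{t-1}^j)-\eta\zeta_t(u_{t-1}^{j-1})\big).$$
Both $u_t^j$ and $w_t$ depend only on $\pi(1),\dots,\pi(t)$. Their counterparts under $\pi^{ab}$ are therefore $\mathcal G_t$-measurable, as Lemma 3 requires.

Define two families of events:

- $\mathcal S_j$: for all $t$ and all $a<b$, $\ \|u_t^j(\pi)-u_t^j(\pi^{ab})\|\le\Delta$.
- $\mathcal H_j$: for all $t$, $\ \|\nabla\zeta_t(u_{t-1}^j)\|\le\omega_t$ and, if $j\ge1$, $\ \|J_t(u_{t-1}^j,u_{t-1}^{j-1})\|\le\omega_t$.

Let $q_j$ be the probability that one of $\mathcal S_0,\dots,\mathcal S_j$ fails, so $q_0=0$. Lemma 2 gives $\mathbf P(\mathcal H_j^c)\le10n^6(q_j+de^{-p})$. Since $\nabla\zeta_t$ is $\alpha$-Hölder with constant $2\rho$, on $\mathcal H_j$
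$$\zeta_t\text{ is }\lambda_t\text{-Lipschitz on }\{w\in\mathcal W:\|w-u_{t-1}^j\|\le\Delta\}. \tag{9}$$

**Step 1: Each trajectory is stable.** Fix $a<b$ and use primes for objects defined by $\pi^{ab}$. Apply Lemma 3 to $x=u^{j+1}(\pi)$ and $x'=u^{j+1}(\pi^{ab})$, with
$$e_t=\zeta_t(u_{t-1}^j(\pi)),\qquad e_t'=(g_t'-g_t)(x_{t-1}')+\zeta_t'(u_{t-1}^j(\pi^{ab})).$$

The two sets of unused indices differ by at most one exchange. Hence, everywhere on $\mathcal W$,
$$\|\zeta_t'-\zeta_t\|\le2G/N_t,\qquad\|g_t'-g_t\|\le2G\,\mathbf 1\{t\in\{a,b\}\}+2G/N_t.$$
On $\mathcal S_j\cap\mathcal H_j$, property (9) then yields
$$\|e_t-e_t'\|\le2G\,\mathbf 1\{t\in\{a,b\}\}+4G/N_t+\lambda_t\Delta.$$
Lemma 3 and (8) give $\|x_t-x_t'\|\le8\eta G(1+\ell)+\Delta/4\le\Delta$.

A union bound over pairs shows $q_{j+1}\le q_j+10n^6(q_j+de^{-p})+n^2e^{-p}$. By induction,
$$q_j+de^{-p}\le(12n^6)^j\,de^{-p}.$$

From now on we assume that $\mathcal H_0,\dots,\mathcal H_\ell$ hold, together with the conclusion of Lemma 3 in each of its at most $n^2+\ell+1$ remaining applications. This fails with probability at most
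$$(12n^6)^{\ell+2}de^{-p}\le e^{9\ell^2}de^{-p}=\delta.$$

**Step 2: The trajectories converge.** Let $z_j=\max_t\|u_t^j-u_t^{j-1}\|$, so $z_1\le5\eta Gn$. For $j\ge1$ apply Lemma 3 to $u^{j+1}$ and $u^j$. On $\mathcal H_j$ we have $\|e_t-e_t'\|\le\omega_tz_j$, so (8) gives $z_{j+1}\le z_j/4$. Therefore $z_\ell\le5\eta G/n\le\Delta$.

**Step 3: RR stays near the last trajectory.** Let $\pi'$ be $\pi$ or any $\pi^{ab}$. Apply Lemma 3 to $x=u^\ell(\pi)$ and the RR iterates $x'$ under $\pi'$, with
$$e_t=\zeta_t(u_{t-1}^{\ell-1}),\qquad e_t'=\zeta_t(x_{t-1}')+(\nabla f_{\pi'(t)}-\nabla f_{\pi(t)})(x_{t-1}').$$

Suppose $\|x_s-x_s'\|\le\Delta$ for all $s<t$. By Step 2 and (9),
$$\|e_s-e_s'\|\le2\Delta\lambda_s+2G\,\mathbf 1\{\pi'(s)\ne\pi(s)\}\qquad(s\le t).$$
Hence $\|x_t-x_t'\|\le\Delta/2+8\eta G\le\Delta$. By induction, $w_t$ and every $w_t^{ab}$ lie within $\Delta$ of $u_t^\ell(\pi)$.

**Step 4: Comparing the two runs.** Let $\Gamma=\|\nabla f_{\pi(a)}(w_{a-1})-\nabla f_{\pi(b)}(w_{a-1})\|$. Apply Lemma 3 to $w$ and $w^{ab}$, writing both as in Step 3.

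The difference $\|e_t-e_t'\|$ is $0$ for $t<a$ and equals $\Gamma$ for $t=a$. For $a<t<b$ it is at most $\lambda_t\|w_{t-1}-w_{t-1}^{ab}\|$, by Step 3 and (9). So $Q=\max_{a\le t<b}e^{\eta\mu(t-a)}\|w_t-w_t^{ab}\|$ satisfies
$$Q\le2\eta\Gamma+2e^{\eta\mu}Q\,\eta\sum_t\lambda_t\le2\eta\Gamma+Q/2.$$
Thus $Q\le4\eta\Gamma$, which is Theorem 1. ∎

## C Convergence Bounds (Proofs of Theorems 2 and 3)

We apply Theorem 1 conditionally on the starting point of each epoch. When its conclusion fails, we use the trivial bound $\|w_t-w_t^{ab}\|\le2\eta Gn$.

For any functions $\varphi_1,\dots,\varphi_n$ with average $\bar\varphi$,
$$\mathbf E\big[\bar\varphi(w_{t-1})-\varphi_{\pi(t)}(w_{t-1})\big]=\frac1n\sum_{a<t}\mathbf E\big[\varphi_{\pi(t)}(w_{t-1}^{at})-\varphi_{\pi(t)}(w_{t-1})\big]. \tag{10}$$
To see this, write $\bar\varphi=\frac1n\sum_a\varphi_{\pi(a)}$ and exchange positions $a$ and $t$ in the $a$-th term. The exchange preserves the law of $\pi$, and it leaves $w_{t-1}$ unchanged if $a\ge t$.

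Take $\varphi_i(w)=\langle\nabla f_i(w),w-w^\star\rangle$ and call the resulting value of (10) $\mathrm{Bias}_t$. Then
$$|\varphi_i(w')-\varphi_i(w)|\le\big(\|\nabla f_i(w)\|+\beta\|w'-w^\star\|\big)\|w'-w\|. \tag{11}$$
With $R_t=\mathbf E\|w_t-w^\star\|^2$, expanding the update gives
$$R_t\le R_{t-1}-2\eta\,\mathbf E\bar\varphi(w_{t-1})+2\eta\,\mathrm{Bias}_t+\eta^2\mathbf E\|\nabla f_{\pi(t)}(w_{t-1})\|^2. \tag{12}$$

**Proof of Theorem 2.** Theorem 1 and $\delta\le1/n$ give $\mathbf E\|w_{t-1}^{at}-w_{t-1}\|\le10\eta G$. By (11), $\mathrm{Bias}_t\le10\eta G(G+\beta D)$. Convexity gives $\bar\varphi(w)\ge F(w)-F(w^\star)$. Summing (12) over all $T$ steps proves the bound on $\mathrm{Err}$.

For the regret, (10) with $\varphi_i=f_i$ gives $|\mathbf E[F(w_{t-1})-f_{\pi(t)}(w_{t-1})]|\le10\eta G^2$. ∎

**Proof of Theorem 3.** Number the steps consecutively across epochs. Put
$$\tilde\sigma=\sigma_\star+Gn\sqrt\delta,\qquad U_t=e^{-\eta\mu t}R_0+90\eta\tilde\sigma^2/\mu.$$
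We prove $R_t\le U_t$ by induction. Note that $e^{-\eta\mu(t-s)}U_s\le U_t$ for $s\le t$. Let $V=\tilde\sigma+\beta\sqrt{U_{t-1}}$.

The index at any fixed position is uniform. Its gradient at $w_s$ therefore has $L^2$ norm at most $\sigma_\star+\beta\sqrt{R_s}$. For a step $a<t$ of the current epoch, Theorem 1 and $e^{\eta\mu}\le9/8$ give
$$\big\|w_{t-1}^{at}-w_{t-1}\big\|_{L^2}\le8\eta e^{-\eta\mu(t-1-a)}\big(\sigma_\star+\beta\sqrt{U_{a-1}}\big)+2\eta Gn\sqrt\delta\le11\eta V.$$

Since $w_{t-1}^{at}$ has the same law as $w_{t-1}$, the bracket in (11) has $L^2$ norm at most $2V$. By Cauchy–Schwarz, $\mathrm{Bias}_t\le22\eta V^2$.

Strong convexity and optimality of $w^\star$ give $\bar\varphi(w)\ge\mu\|w-w^\star\|^2$. Then (12) and $\eta\le\mu/(90\beta^2)$ yield
$$R_t\le(1-2\eta\mu)U_{t-1}+45\eta^2V^2\le(1-\eta\mu)U_{t-1}+90\eta^2\tilde\sigma^2\le U_t.\qquad∎$$

## D Lower Bounds (Proofs of Theorem 4 and Corollary 1)

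The iterate will record which components have been used. At mid-epoch, this record seeds a direction in which the unused components are concave on average. The second half of the epoch amplifies the seed, and the first half of the next epoch erases it.

### D.1 The Common Construction

In both cases $\eta\nu n\ge C\log n$ and $\nu^2n\ge(C/8)\log n$, and we take $C$ large. Set $s=n^{-1/(1+\alpha)}$ in case (a) and $s=1/n$ in case (b). Then
$$1/n\le s\le\min\{\eta,n^{-1/2}\},\qquad \eta s^3\ge n^{-4}.$$
Fix a smooth function $\theta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

Write $w=(x,y)\in\mathbb R^n\times\mathbb R^{d-n}$. Let $\mathcal W$ be the product of the two unit balls, and start at $0$. For $S\subseteq[n]$ put
$$x_S=s\Big(\mathbf 1_S-\frac{|S|}n\mathbf 1\Big),\qquad\psi_S(x)=\theta\big(10\|x-x_S\|/s\big).$$
We have $\|x_S\|\le1/2$ and
$$\|x_S-x_{S'}\|^2=s^2\big(|S\triangle S'|-(|S|-|S'|)^2/n\big).$$
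This is at least $s^2/2$ for distinct sets, except for the pair $\{\emptyset,[n]\}$. So for $n/2\le|S|<n$ the functions $\psi_S$ have disjoint supports. Each equals $1$ near $x_S$ and $0$ near every other $x_{S'}$.

For such $S$, let $c_i(S)=1$ if $i\notin S$ and $c_i(S)=-(n-|S|)/|S|$ otherwise. Then $|c_i(S)|\le1$ and $\sum_ic_i(S)=0$. Define
$$f_i(x,y)=\frac\nu8\|y\|^2-\frac s\eta\Big\langle\mathbf 1_{\{i\}}-\frac{\mathbf 1}n,x\Big\rangle-\sum_{n/2\le|S|<n}c_i(S)\psi_S(x)P_S(y)-h_i(y).$$

For $|S|=n/2$ we take the *seed* $P_S(y)=s^3\langle v_S,y\rangle$, where $v_S$ is a unit vector. The product $\psi_SP_S$ then has derivatives up to order three bounded on $\mathcal W$ by a universal constant. The vectors $v_S$, the other $P_S$ and the $h_i$ are chosen below, with $\sum_ih_i=0$. Hence $F=\frac\nu8\|y\|^2$, which is convex and minimised at the starting point.

Let $S_t=\{\pi(1),\dots,\pi(t)\}$. Each $\nabla\psi_S$ vanishes at every $x_{S'}$, so by induction $x_t=x_{S_t}$. In particular, $x$ returns to $0$ after each epoch. Since $\pi(t)\notin S_{t-1}$,
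$$y_t=\Pi\Big(\big(1-\tfrac{\eta\nu}4\big)y_{t-1}+\eta\nabla h_{\pi(t)}(y_{t-1})+\eta\,\mathbf 1\{t>n/2\}\nabla P_{S_{t-1}}(y_{t-1})\Big). \tag{13}$$

Call $\sigma\in\{\pm1\}^n$ *balanced* if its entries sum to zero. For a balanced $\sigma$ fixed before the epoch, Hoeffding's (1963) inequality for sampling without replacement gives
$$\mathbf P\Big(\max_t\Big|\sum_{\tau\le t}\sigma_{\pi(\tau)}\Big|>\frac{\nu n}{16}\Big)\le2ne^{-\nu^2n/512}\le n^{-4}. \tag{14}$$

We will show that each epoch, given that the earlier ones succeeded, succeeds except with probability $2n^{-3}$. Success will imply $\|y_t\|\ge1/6$ for $3n/4\le t\le n$. All $K\le n$ epochs then succeed with probability at least $1/2$, and so
$$\mathrm{Err}\ge\frac12\cdot\frac14\cdot\frac\nu8\cdot\frac1{36}=\frac{\nu}{2304}.$$

### D.2 Case (a): Hölder Hessians

Here $\nu=s^\alpha$. Choose unit vectors $v_S$ at pairwise distance at least $1$. Normalised random sign vectors have this property with positive probability, because $4^ne^{-(d-n)/8}<1$. Set $h_i(0)=0$ and
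$$h_i(y)=\frac{\|y\|^{2+\alpha}}{2+\alpha}\sum_{|S|=n/2}c_i(S)\,\theta\Big(5\Big\|\frac y{\|y\|}-v_S\Big\|\Big),$$
$$P_S(y)=s^{2+\alpha}\int_0^{\|y\|/s}z\theta(z)\,dz\qquad(|S|>n/2).$$

**Regularity.** The summands of $h_i$ have disjoint supports away from $0$. By homogeneity, the $j$-th derivative of $h_i$ has norm $O(\|y\|^{2+\alpha-j})$ for $j\le3$, with a universal constant.

If $\|y-y'\|\ge\frac12\max\{\|y\|,\|y'\|\}$, the bound for $j=2$ gives $\|\nabla^2h_i(y)-\nabla^2h_i(y')\|\lesssim\|y-y'\|^\alpha$. Otherwise, the bound for $j=3$ along the segment gives the same conclusion.

For $|S|>n/2$, the terms $\psi_SP_S$ have disjoint supports and $j$-th derivatives of order $s^{2+\alpha-j}$. Across a distance $z$, the Hessian of their weighted sum changes by $O(\min\{s^\alpha,s^{\alpha-1}z\})=O(z^\alpha)$. So Assumption 1 holds with universal constants.

Let $\mathcal C_S$ be the open cone where $\|y/\|y\|-v_S\|<1/5$. On $\mathcal C_S$ we have $\nabla h_i(y)=c_i(S)\|y\|^\alpha y$. Write $r_t=\|y_t\|$.

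**First half.** In the first epoch $r_{n/2}=0$. In a later epoch, assume inductively that $y_0\in\mathcal C_{S^\circ}$ for some $S^\circ$, and let $\sigma=c(S^\circ)$, which is balanced. For $t\le n/2$, update (13) multiplies $y$ by a positive scalar, and
$$r_t\le r_{t-1}\big(1-\eta\nu/4+\eta\sigma_{\pi(t)}r_{t-1}^\alpha\big).$$

Let $\mathcal A_t$ be the event that the partial sums in (14) are at most $\nu n/16$ in absolute value up to time $t$. On $\mathcal A_{t-1}$, the conditional mean of $\sigma_{\pi(t)}$ is at most $\nu/8$ in absolute value. Therefore
$$\mathbf E[r_t\mathbf 1_{\mathcal A_t}]\le(1-\eta\nu/8)\,\mathbf E[r_{t-1}\mathbf 1_{\mathcal A_{t-1}}],$$
and so $\mathbf E[r_{n/2}\mathbf 1_{\mathcal A_{n/2}}]\le n^{-8}$. By Markov's inequality and (14), $r_{n/2}\le n^{-5}$ except with probability $2n^{-3}$.

**Second half.** Suppose $r_{n/2}\le n^{-5}$ and let $S=S_{n/2}$. Step $n/2+1$ adds $\eta s^3v_S$ to a vector of norm at most $2n^{-5}$. The result lies in $\mathcal C_S$ and has norm at least $n^{-4}/2$.

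Every later index of the epoch lies outside $S$. So $y_t$ keeps its direction, and
$$r_t=\min\Big\{1,\ r_{t-1}\big(1+\eta\big[r_{t-1}^\alpha+\nu\theta(r_{t-1}/s)-\nu/4\big]\big)\Big\}.$$
We have $\theta(r/s)=1$ for $r\le s$, and $r^\alpha\ge\nu$ for $r\ge s$. The square bracket is therefore at least $3\nu/4$. Since $\eta\nu n\ge C\log n$, it follows that $r_t=1$ for $t\ge3n/4$. The epoch ends in $\mathcal C_S$, which closes the induction.

### D.3 Case (b): Dependence on the Dimension

We first find balanced vectors $\sigma^1,\dots,\sigma^{d-n}$ such that every $S$ of size $m=n/2$ has an index $j(S)$ with
$$\frac1m\sum_{i\notin S}\sigma_i^{j(S)}\ge\nu. \tag{15}$$

Let $k=\lceil n(1+\nu)/4\rceil$, so that $0\le k/m-1/2\le\nu$. A uniformly random balanced vector satisfies this inequality with probability at least
$$\binom mk^2\Big/\binom nm\ \ge\ \frac{e^{-4n\nu^2}}{n^2}=\frac1{n^2\sqrt d}.$$
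Here we used $\binom mk\ge2^me^{-4m(k/m-1/2)^2}/(m+1)$. Since $d-n\ge n^3\sqrt d$, independent draws miss a given $S$ with probability at most $e^{-n}$. A union bound over $S$ shows that the family exists.

Let $v_S$ be the $j(S)$-th basis vector, let $P_S=0$ for $|S|>n/2$, and let
$$h_i(y)=\frac12\sum_j\sigma_i^jy_j^2.$$
Assumption 1 holds with universal constants. Apart from the seed and the projection, (13) multiplies coordinate $j$ by the positive number
$$M_t^j=1-\eta\nu/4+\eta\sigma_{\pi(t)}^j.$$

**Old coordinates.** At most $n$ coordinates were seeded in earlier epochs, and all the others start the epoch at zero. Except with probability $n^{-3}$, the sign vectors of all the old coordinates have partial sums within $\nu n/16$, by (14).

On that event, (15) shows that $j=j(S_{n/2})$ is not an old coordinate. Projection only shrinks coordinates, so for $t\ge n/2$ each old one is at most
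$$e^{-\eta\nu t/4+\eta\nu n/16}\le1/n.$$

**The new coordinate.** Condition on $S_{n/2}$. By (15) and Hoeffding's inequality, except with probability $n^{-3}$, every interval $I$ in the second half satisfies
$$\sum_{t\in I}\sigma_{\pi(t)}^j\ge\nu|I|-\sqrt{10|I|\log n}\ge\frac34\nu|I|-\frac{10\log n}\nu.$$
Since $\eta\le\nu/(C\log n)$, we have $\log M_t^j\ge\eta(\sigma_{\pi(t)}^j-\nu/2)$. Hence
$$\prod_{t\in I}M_t^j\ge e^{\eta\nu|I|/4-1}. \tag{16}$$

Let $t\ge3n/4$. The projection must have acted at some step in $(n/2,t]$, since otherwise (16) would amplify the seed beyond norm $1$. After the last such step $\|y\|=1$. The old coordinates then have total norm at most $n^{-1/2}$, so coordinate $j$ is at least $1/2$. By (16) it is still at least $1/(2e)\ge1/6$ at time $t$. This proves Theorem 4. ∎

### D.4 Proof of Corollary 1

**Upper bound.** Take $\delta=1/n$ and
$$\eta=c\min\big\{T^{-1/2},\ \ell^{-1}(np)^{-1/(1+\alpha)}\big\}$$
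for a small universal $c$. Then (3) holds, and Theorem 2 gives the claim.

**Lower bound.** We use two one-dimensional examples.

First, let $\mathcal W=[0,1]$, $w_0=1$ and $f_i(w)=\epsilon w$, where $\epsilon=\min\{1,1/(2\eta T)\}$. All iterates are at least $1/2$, so
$$\mathrm{Err}\gtrsim\min\{1,1/(\eta T)\}. \tag{17}$$

Second, let $\mathcal W=[-1,1]$ and $f_i(w)=w^2/2+\sigma_iw$, with $\sigma$ balanced. If $\eta\ge1$, then $|w_t|=1$ for all $t\ge1$. If $8/n\le\eta<1$, the projection never acts. Put $k_\tau=\eta(1-\eta)^{t-\tau}$. Conditionally on the start of the epoch, for $t\ge n/2$,
$$\mathrm{Var}(w_t)=\frac n{n-1}\Big(\sum_{\tau\le t}k_\tau^2-\frac1n\Big(\sum_{\tau\le t}k_\tau\Big)^2\Big)\ge\frac\eta2(1-e^{-8})-\frac1n\ge\frac\eta3.$$
Thus
$$\mathrm{Err}\gtrsim\min\{1,\eta\}\qquad\text{for }\eta\ge8/n. \tag{18}$$

Since $K\le n$, for every $\eta$ one of (17) and (18) gives $\mathrm{Err}\gtrsim T^{-1/2}$.

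It remains to obtain the term $\nu/(K\log n)$. If $\eta$ is below the lower limit in Theorem 4, then (17) gives it. If $\eta$ is above the upper limit, then (18) gives $\mathrm{Err}\gtrsim\nu/\log n$. Otherwise Theorem 4 gives $\mathrm{Err}\gtrsim\nu$. ∎
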